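\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
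\newcommand{\RR}{\mathrm{RR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}

\title[Dependent data under local differential privacy]{A data processing inequality for dependent data under local differential privacy, with applications to time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62B10 (primary), and 62M10, 62M15, 62G10 (secondary)}
\keywords{Differential privacy, data processing inequality, interactive protocols, mixing, hidden Markov models, spectral density, minimax testing.}

\begin{document}

\begin{abstract}
We prove that a purely $\alpha$-locally differentially private protocol, even a fully interactive one, carries no more information on $n$ arbitrarily dependent observations than a random subsample that retains each of them with probability $\alpha^2\wedge1$. Information is measured by mean squared prediction error or by the Kullback--Leibler, Hellinger or $\chi^2$ divergence. As a consequence, testing between two stationary time series whose marginals first differ in dimension $k$ requires a snippet of length of order $\alpha^{-2k}$, provided that their mixing coefficients satisfy $\sum_\ell \ell^{k-2}\beta(\ell)<\infty$. This order is attained, and for $k\ge2$ the exponent in the mixing condition cannot be lowered. We also give a local version for hidden Markov models satisfying Doeblin's condition. For centred Gaussian series, we show that the minimax rate for testing goodness of fit to a positive spectral density over a Sobolev ellipsoid with $s>1/2$ is $(n\alpha^4)^{-2s/(4s+1)}$ when $\alpha\le1$, with or without interaction.
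\end{abstract}
\maketitle

\section{Introduction}

Let $X_{1:n}=(X_1,\ldots,X_n)$ be a snippet from a time series or, more generally, any random vector. Every coordinate is owned by a different data holder, and the statistician sees only a transcript $Z$ of messages that satisfy local $\alpha$-differential privacy. For two laws $P,P'$ of the data, let $P^Z,P'^Z$ be the corresponding laws of the transcript. If the coordinates are i.i.d.\ under both laws and every holder speaks once, then
\begin{equation}\label{eq:djw}
\KL(P^Z,P'^Z)\le 4n(e^\alpha-1)^2\,\TV^2(P_{\{1\}},P'_{\{1\}}),
\end{equation}
where $P_{\{1\}}$ is the one-dimensional marginal \cite{DJW18}. This inequality underlies much of the minimax theory of local privacy, and explains the effective sample size $n\alpha^2$ found there.

The present paper provides a counterpart of \eqref{eq:djw} for dependent data. The need for one was pointed out by Kroll \cite{Kro20} in his study of private spectral density estimation. His upper bounds involve $n\alpha^4$. His lower bound involves $n\alpha^2$, because \eqref{eq:djw} confines him to hypotheses under which the series is white noise. He asked for information theoretic tools that remain valid under dependence and reveal the true scaling in $\alpha$.

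For the estimation of a Gaussian spectral density, the scaling has since been determined. Butucea, Klockmann and Krivobokova \cite{BKK25} gave a lower bound of order $(n\alpha^4)^{-1}$ for non-interactive estimation of an autocovariance. Issartel and Roueff \cite{IR26} showed that the non-interactive minimax rate over Sobolev classes is $(n\alpha^4)^{-2s/(2s+1)}$. Issartel, Ly and Roueff \cite{ILR26} extended this to holders who speak once each, in temporal order, and thereby refuted faster interactive rates stated in \cite{BKK25}. The divergence bounds of \cite{IR26,ILR26} concern two Gaussian series whose autocovariances differ at one lag. They are proved by reduction to processes made of independent $1$-dependent subsequences, for which \cite[Proposition~1]{ILR26} gives a bound that does not require Gaussianity.

These results leave three questions open. What replaces \eqref{eq:djw} for a general dependence structure? What determines the power of $\alpha$ outside the Gaussian model? Can the holders do better by speaking repeatedly? The last question is natural for time series, since a holder who speaks again can react to later members of the series. Even for independent data, repeated interaction can reduce the sample complexity exponentially \cite{JMR20}.

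\subsection*{The comparison with erasure channels in a nutshell}

Our point of departure is an idea from information theory. A channel contracts the Kullback--Leibler divergence by a factor $\eta$ if and only if it is dominated, in the `less noisy' order, by the channel that shows its input with probability $\eta$ and erases it otherwise. This order is preserved under products of channels. We refer to Polyanskiy and Wu \cite{PW17}, to the related inequality of Samorodnitsky \cite{Sam16}, and to \cite{MP18} for the formulation in terms of $\chi^2$. A single $\alpha$-private channel contracts by the factor $\tanh^2(\alpha/2)$ \cite{AZ24}. The non-interactive case of our main inequality is a combination of these known facts, and an induction in the same spirit covers holders who speak once.

The argument breaks down under full interaction. There, privacy is a property of the complete transcript, and the privacy levels of the single messages of one holder can have an arbitrarily large sum \cite{JMNR19}. Replacing the messages one by one by erasure channels then gives no useful bound. The fully interactive bounds in \cite{JMNR19,DR19,BCO20} are for observations that are independent given the parameter. For binary data, randomized response dominates every interactive protocol \cite{KOV15}, but that argument is specific to a two-point sample space.

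\subsection*{Contributions of the paper}

Let $S$ be a random subset of $\{1,\ldots,n\}$ that contains each index independently with probability $\alpha^2\wedge1$. Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:intro}
\KL(P^Z,P'^Z)\le \Eb\,\KL(P_S,P'_S)
\end{equation}
for every fully interactive, purely $\alpha$-private protocol and \emph{all} joint laws $P,P'$ on a product of standard Borel spaces. Here $P_S$ is the marginal law of the coordinates in $S$. The same holds for the Hellinger and $\chi^2$ divergences. No stationarity, mixing or Gaussianity is assumed, and the sampling probability is optimal up to a numerical factor. The right-hand side no longer involves a privacy mechanism. Private lower bounds thus reduce to classical calculations with missing data. The new ingredient of the proof is a functional of the holders' likelihood ratios that is a submartingale along every protocol.

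We draw three consequences for time series, all for $\alpha\le1$.
\begin{enumerate}[(i)]
\item Suppose that the marginals of two stationary processes first differ in dimension $k$, and that their $\beta$-mixing coefficients satisfy $\sum_\ell\ell^{k-2}\beta(\ell)<\infty$. Then the snippet length needed to tell them apart is of exact order $\alpha^{-2k}$ (Theorem~\ref{thm:mixing}). The known powers $\alpha^2$ and $\alpha^4$ are the first two members of this hierarchy. If only $\beta(\ell)=O(\ell^{-a})$ with $0<a<k-1$ is assumed, the lower bound becomes $\alpha^{-2(a+1)}$, and some pairs attain it up to a logarithmic factor.
\item For hidden Markov models satisfying Doeblin's condition we prove a local version, suitable for estimation (Theorem~\ref{thm:hmm}). It yields a two-state model with minimax risk of order $(n\alpha^6)^{-1}$.
\item For centred Gaussian series we determine the minimax rate for testing goodness of fit to a positive spectral density over a Sobolev ellipsoid with $s>1/2$ (Theorem~\ref{thm:gof}). Here \eqref{eq:intro} is applied to a mixture of Gaussian laws, which the pairwise bounds of \cite{IR26,ILR26} do not cover. Those bounds follow from \eqref{eq:intro} in a few lines (Corollary~\ref{cor:gauss}).
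\end{enumerate}

\subsection*{Notation}

We write $\iv{a}{b}=[a,b]\cap\Z$ and $x_A=(x_i)_{i\in A}$. The law of $X_A$ under $P$ is $P_A$. For laws with densities $p,p'$ we put $\TV=\frac12\int|p-p'|$, $H^2=\int(\sqrt p-\sqrt{p'})^2$, $\KL=\int p\log(p/p')$ and $\chi^2=\int(p-p')^2/p'$. Recall that $\TV^2\le H^2\le2\TV$ and $2\TV^2\le\KL\le\log(1+\chi^2)$. The norm of $L^2([-\pi,\pi])$ is $\|\cdot\|$. The Hilbert--Schmidt and operator norms are $\|\cdot\|_\HS$ and $\|\cdot\|_\op$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $n$, on $\alpha$ or on the protocol.

\subsection*{Organization of the paper}

Section~\ref{s:privacy} describes the protocols, and Section~\ref{s:main} states the main inequality. Section~\ref{s:stationary} treats general stationary series, and Section~\ref{s:gauss} Gaussian ones. Section~\ref{s:summary} lists open questions. The longer proofs are in the appendices.

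\section{Privacy}\label{s:privacy}

\subsection*{Interactive protocols}

The data take values in a standard Borel space $\Xc$, and the message spaces are standard Borel as well. A \emph{protocol} has an arbitrary finite number $T$ of rounds. In round $r$, a holder $i_r$ is selected as a measurable function of $Z_{1:r-1}$ and publishes
\[
Z_r\sim Q_r(\cdot\mid X_{i_r},Z_{1:r-1})
\]
for a Markov kernel $Q_r$. Public randomness corresponds to messages that ignore the data. Let $K(\cdot\mid x)$ be the law of the transcript $Z=Z_{1:T}$ given $X_{1:n}=x$. The protocol is \emph{$\alpha$-private} if
\begin{equation}\label{eq:ldp}
K(B\mid x)\le e^\alpha K(B\mid x')
\end{equation}
for all events $B$ and all $x,x'\in\Xc^n$ that differ in one coordinate. This is the \emph{fully interactive} model of \cite{JMNR19}, and it is the one we mean unless we say otherwise.

An $\alpha$-private protocol is \emph{sequentially interactive} if every holder speaks exactly once and $Q_r(B\mid x,z)\le e^\alpha Q_r(B\mid x',z)$ for all $r,B,x,x',z$. The order of the speakers may be adaptive. It is \emph{non-interactive} if, in addition, neither the order nor the kernels depend on earlier messages.

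\subsection*{Anonymization procedure}

All our upper bounds use randomized response \cite{War65}. Put $\tau=\tanh(\alpha/2)$. For $y\in[-1,1]$, let $\RR_\alpha(y)$ be a random sign with mean $\tau y$. The probability of either sign lies between $(1-\tau)/2$ and $(1+\tau)/2$, and the ratio of these numbers is $e^\alpha$. Hence, for any measurable $\phi_i\colon\Xc\to[-1,1]$, publishing $Z_i=\RR_\alpha(\phi_i(X_i))$ is a non-interactive $\alpha$-private protocol. Note that $\tau\asymp\alpha$ for $\alpha\le1$.

\section{The data processing inequality}\label{s:main}

Define
\[
\eta_\alpha=\frac{4\sinh^2(\alpha/2)}{1+4\sinh^2(\alpha/2)}=1-\frac1{2\cosh\alpha-1}.
\]
Since $2\cosh\alpha-2\le\alpha^2/(1-\alpha^2)$ for $\alpha<1$, we have $\eta_\alpha\le\alpha^2\wedge1$. An \emph{$\eta$-subsample} is a random set $S\subseteq\iv1n$, independent of the data, that contains each index independently with probability $\eta$.

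\begin{theorem}[Comparison with subsampling]\label{thm:main}
Let $\alpha>0$, let $Z$ be the transcript of a fully interactive $\alpha$-private protocol, and let $S$ be an $\eta_\alpha$-subsample.
\begin{enumerate}[a)]
\item For every law $P$ of $X=X_{1:n}$ on $\Xc^n$ and every $h\in L^2(P)$,
\begin{equation}\label{eq:mmse}
\Eb\Var(h(X)\mid Z)\ge\Eb\Var(h(X)\mid S,X_S).
\end{equation}
\item For all laws $P,P'$ on $\Xc^n$ and $D\in\{\KL,H^2,\chi^2\}$,
\begin{equation}\label{eq:dpi}
D(P^Z,P'^Z)\le\Eb\,D(P_S,P'_S).
\end{equation}
\item If the protocol is sequentially interactive, both statements hold with $\tanh^2(\alpha/2)$ in place of $\eta_\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
By thinning, the statements remain true for every larger sampling probability, which gives \eqref{eq:intro}. If $n=1$, $X_1$ is a uniform sign and $Z=\RR_\alpha(X_1)$, then $\Eb\Var(X_1\mid Z)=1-\tanh^2(\alpha/2)$. The constant in c) is therefore optimal. Since $\eta_\alpha\le4\tanh^2(\alpha/2)$, the constant $\eta_\alpha$ is optimal up to a factor of at most $4$.
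\end{remark}

\begin{remark}
Taking for $h$ the score of a regular parametric model, \eqref{eq:mmse} bounds the Fisher information of $Z$ by that of $(S,X_S)$. Taking for $h$ a function of one coordinate gives a guarantee to the data holders. Under dependence, the messages of the others reveal something about $X_t$. By \eqref{eq:mmse}, the whole transcript never predicts $X_t$ better, in mean square, than the subsample does.
\end{remark}

The total variation distance in \eqref{eq:djw} has a counterpart too, because the subsample may be contaminated at no more than a constant cost.

\begin{corollary}\label{cor:tv}
Let $\alpha\le1/8$ and let $\mu$ be any law on $\Xc$. Obtain $\widetilde P$ from $P$ by replacing each coordinate, independently with probability $1/2$, by a fresh draw from $\mu$, and define $\widetilde P'$ likewise. Then, for every $\alpha$-private protocol, an $\eta_{4\alpha}$-subsample $S$ and $D\in\{\KL,H^2,\chi^2\}$,
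\[
D(P^Z,P'^Z)\le\Eb\,D(\widetilde P_S,\widetilde P'_S).
\]
\end{corollary}

For i.i.d.\ data with marginal densities $p\ne p'$, take $\mu$ proportional to $|p-p'|$. The $\chi^2$ divergence of the contaminated marginals is then at most $2\TV^2(P_{\{1\}},P'_{\{1\}})$. Hence $\KL(P^Z,P'^Z)\le32n\alpha^2\TV^2(P_{\{1\}},P'_{\{1\}})$, which is \eqref{eq:djw} up to the constant.

\section{The effective sample size for stationary time series}\label{s:stationary}

In this section, $P\neq P'$ are laws of stationary $\Xc$-valued processes $(X_t)_{t\in\Z}$, and protocols are applied to $X_{1:n}$. Define the \emph{order} of the pair as
\[
k(P,P')=\min\{|A|: A\subset\Z\text{ finite},\ P_A\ne P'_A\}.
\]
The indices in $A$ need not be consecutive. The mixing coefficient $\beta_P(\ell)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge\ell}$ and the product of their laws. We put $\beta(\ell)=\beta_P(\ell)+\beta_{P'}(\ell)$.

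\begin{proposition}\label{prop:mixing}
Let $k(P,P')\ge k\ge2$ and $\eta=\eta_\alpha$. Every $\alpha$-private protocol satisfies
\[
H^2(P^Z,P'^Z)\le2(k-1)\,n\eta^k\sum_{\ell\ge1}\ell^{k-2}(1-\eta)^{\ell-1}\beta(\ell).
\]
\end{proposition}

Let $n_\alpha(P,P')$ be the smallest $n$ for which some $\alpha$-private protocol admits a test of $P$ against $P'$ whose two error probabilities add up to at most $1/3$.

\begin{theorem}[Sample complexity]\label{thm:mixing}
Let $\alpha\in(0,1]$. In the following bounds the constants depend on $P$ and $P'$, and the upper bounds are attained by non-interactive protocols.
\begin{enumerate}[a)]
\item If $k=k(P,P')$ and $\sum_{\ell\ge1}\ell^{k-2}\beta(\ell)<\infty$, then
\[
n_\alpha(P,P')\asymp\alpha^{-2k}.
\]
\item If $\beta(\ell)=O(\ell^{-a})$ for some $0<a<k(P,P')-1$, then $n_\alpha(P,P')\gtrsim\alpha^{-2(a+1)}$.
\item For all $k\ge2$ and $0<a<k-1$, there are stationary $\{\pm1\}$-valued processes with $k(P,P')=k$, $\beta(\ell)=O(\ell^{-a})$ and
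\[
n_\alpha(P,P')\lesssim\big(\alpha^{-2}\log(e/\alpha)\big)^{a+1}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By c), statement a) becomes false for $k\geq2$ if the exponent $k-2$ is replaced by any smaller number. Under the condition in a), interaction cannot change the power of $\alpha$. Two distinct stationary Markov chains, or two distinct stationary Gaussian processes, have order $1$ or $2$. This accounts for the powers $\alpha^2$ and $\alpha^4$ in the literature. Every order $k\geq 2$ occurs among finitely dependent processes: keep only the lengths $1$ and $k$ in the construction used for c).
\end{remark}

Lower bounds for estimation require a bound that also tends to zero as $P'$ approaches $P$. We give one for hidden Markov models. Let $X_t=F(U_t)$ for a fixed measurable map $F$ and a stationary Markov chain $(U_t)$ on a standard Borel space. Random emissions are covered by including them in the state. Assume that, under $P$ and $P'$, the chain has invariant laws $\pi$ and $\pi'$ and transition kernels
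\begin{equation}\label{eq:doeblin}
\varepsilon\pi+(1-\varepsilon)R\qquad\text{and}\qquad\varepsilon\pi'+(1-\varepsilon)R',
\end{equation}
where $\varepsilon\in(0,1)$ and $R,R'$ are Markov kernels. This is Doeblin's condition with respect to the invariant law.

\begin{theorem}[Local bound]\label{thm:hmm}
Assume \eqref{eq:doeblin} and $k(P,P')\ge k\geq1$. Every $\alpha$-private protocol satisfies
\[
\KL(P^Z,P'^Z)\le(2k+1)\,\varepsilon^{-k}\,n\alpha^{2k}\,\KL(\pi\otimes R,\pi'\otimes R').
\]
\end{theorem}

\begin{example}[Two hidden states]
Fix $\varepsilon\in(0,1)$, a probability density $\varphi$, and a function $\psi$ with $|\psi|\le1/2$, $\int\psi\varphi=0$ and $v=\int\psi^2\varphi>0$. The unknown parameter is $\theta\in[1/4,3/4]$. At each step, a stationary chain $V_t\in\{0,1\}$ is redrawn from the Bernoulli$(\theta)$ law with probability $\varepsilon$, and keeps its value otherwise. Put $W_t=(V_t-\theta)/\sqrt{\theta(1-\theta)}$. Given the chain, the $X_t$ are independent with densities $\varphi\cdot(1+W_t\psi)$. We claim that, for $\alpha\le1$,
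\[
\inf_{\text{protocols}}\ \inf_{\widehat\theta}\ \sup_\theta\ \Eb(\widehat\theta-\theta)^2\asymp1\wedge\frac1{n\alpha^6}.
\]

The pair $(X_0,X_j)$ has density $\varphi(x)\varphi(y)(1+(1-\varepsilon)^j\psi(x)\psi(y))$, which is free of $\theta$. So any two members of the family have order at least $3$. Condition \eqref{eq:doeblin} holds for $U_t=(V_t,X_t)$, where $R$ keeps $V_t$ and redraws $X_t$. The density of $\pi\otimes R$ with respect to its value at $\theta=1/2$ is bounded away from zero and uniformly Lipschitz in $\theta$. Theorem~\ref{thm:hmm} therefore gives $\KL(P_\theta^Z,P_{\theta'}^Z)\lesssim n\alpha^6(\theta-\theta')^2$, and the lower bound follows by the two-point method.

For the upper bound, note that
\[
\Eb\,\psi(X_1)\psi(X_2)\psi(X_3)=v^3(1-\varepsilon)^2\frac{1-2\theta}{\sqrt{\theta(1-\theta)}},
\]
and that this function of $\theta$ has a Lipschitz inverse. With $Z_t=\RR_\alpha(\psi(X_t))$, the average of the products $\tau^{-3}Z_{3j+1}Z_{3j+2}Z_{3j+3}$ estimates it without bias. The variance is $O(1/(n\tau^6))$, since the products are independent given the data and the data mix geometrically. It remains to project on the range of the function and to invert.
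\end{example}

\section{Inference on the spectral density}\label{s:gauss}

Let $P_f$ be the law of the centred stationary Gaussian series with spectral density $f(\omega)=\frac1{2\pi}\sum_j\gamma_je^{-\ii j\omega}$.

\begin{corollary}\label{cor:gauss}
Let $f,f'\ge\lambda/(2\pi)>0$ be spectral densities with autocovariances $\gamma,\gamma'$. Every $\alpha$-private protocol satisfies
\[
\KL(P_f^Z,P_{f'}^Z)\le\frac1{2\lambda^2}\Big[n\eta_\alpha(\gamma_0-\gamma_0')^2+\eta_\alpha^2\sum_{j\ne0}(n-|j|)_+(\gamma_j-\gamma_j')^2\Big].
\]
\end{corollary}

\begin{proof}
Given $S$, the two covariance matrices $\Sigma,\Sigma'$ of $X_S$ have eigenvalues at least $\lambda$. With $\Delta=\Sigma-\Sigma'$, the sum of the two directed divergences between $\Nc(0,\Sigma)$ and $\Nc(0,\Sigma')$ is $\frac12\tr(\Sigma^{-1}\Delta\Sigma'^{-1}\Delta)\le\|\Delta\|_\HS^2/(2\lambda^2)$. A diagonal entry survives subsampling with probability $\eta_\alpha$, and any other entry with probability $\eta_\alpha^2$. Now apply \eqref{eq:dpi}.
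\end{proof}

This contains Theorem~2 of \cite{IR26} and Theorem~2 of \cite{ILR26}, and extends them to arbitrary differences $f-f'$ and to full interaction.

We turn to testing. Put $\|f\|_s^2=\sum_{j\in\Z}(1\vee|j|)^{2s}\gamma_j^2$, and let $\Fc(s,L)$ be the set of spectral densities with $\|f\|_s\le L$. The \emph{separation radius} $r_{n,\alpha}(f_0)$ is the infimum of all $r>0$ for which there are an $\alpha$-private protocol and a test $\phi$ with
\[
P_{f_0}^Z(\phi=1)+\sup_{f\in\Fc(s,L),\ \|f-f_0\|\ge r}P_f^Z(\phi=0)\le\frac13.
\]

\begin{theorem}[Goodness of fit]\label{thm:gof}
Let $s>1/2$, $\|f_0\|_s<L$ and $\inf f_0>0$. There is $N_0$ such that, for all $\alpha\in(0,1]$ and $n$ with $n\alpha^4\ge N_0$,
\[
r_{n,\alpha}(f_0)\asymp(n\alpha^4)^{-2s/(4s+1)}.
\]
The constants and $N_0$ depend only on $s$, $L$ and $f_0$. The upper bound is attained by a non-interactive protocol.
\end{theorem}

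\begin{remark}
A constant $f_0$ corresponds to testing for white noise of a given variance. The theorem contrasts with goodness-of-fit testing for the distribution of i.i.d.\ data, where interactive protocols achieve faster rates than non-interactive ones \cite{BB20}.
\end{remark}

\section{Summary and outlook}\label{s:summary}

We have shown that pure local privacy loses at least as much information as subsampling at rate $\alpha^2$, whatever the dependence and the interaction. For sufficiently mixing series, a feature that is visible only in $k$-dimensional marginals requires $k$ nearby observations in the subsample, and so costs a factor $\alpha^{2k}$.

Several questions remain. We do not know whether $\tanh^2(\alpha/2)$ is also the right constant under full interaction. Our proof uses bounded likelihood ratios and does not cover approximate differential privacy. Finally, subsampling is not always a sharp benchmark. For instance, \eqref{eq:dpi} does not reflect the additional loss in the exponent that occurs in density estimation \cite{DJW18}. It would be useful to know for which strongly dependent series the benchmark can be attained.

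\appendix

\section{Proofs of Section~\ref{s:main}}

Both sides of \eqref{eq:mmse} are continuous in $h\in L^2(P)$, so we assume throughout that $h$ is bounded.

\subsection{Factorization of the likelihood}\label{ss:fact}

We first record the usual product structure of interactive protocols. Fix $x_0\in\Xc$ and put $M=K(\cdot\mid x_0,\ldots,x_0)$. By \eqref{eq:ldp}, every $K(\cdot\mid x)$ is equivalent to $M$. For $y\in\Xc$, let $q_r(y,z_{1:r})$ be a jointly measurable density of the absolutely continuous part of $Q_r(\cdot\mid y,z_{1:r-1})$ with respect to $Q_r(\cdot\mid x_0,z_{1:r-1})$, with $q_r(x_0,\cdot)=1$. Put
\[
g_{i,r}(y)=\prod_{u\le r:\ i_u=i}q_u(y,Z_{1:u}).
\]
By the chain rule for densities, $K(\cdot\mid x)$ has $M$-density $\prod_ig_{i,r}(x_i)$ on $\sigma(Z_{1:r})$.

Apply this to the vector with $i$-th coordinate $y$ and all other coordinates $x_0$. It shows that $(g_{i,r}(y))_r$ is a likelihood ratio process, and by \eqref{eq:ldp} it lies in $[e^{-\alpha},e^\alpha]$ almost surely. We truncate $g_{i,r}$ to this interval, which for each $y$ is a change on an $M$-null set. We then have the following properties.
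\begin{enumerate}[(F1)]
\item For all $i$ and $y$, $(g_{i,r}(y))_{0\le r\le T}$ is an $M$-martingale in $[e^{-\alpha},e^\alpha]$ that starts at $1$. It is jointly measurable in $y$ and the transcript.
\item $g_{i,r}=g_{i,r-1}$ unless $i=i_r$.
\item $K(\cdot\mid x)$ has $M$-density $\prod_{i=1}^ng_{i,T}(x_i)$.
\end{enumerate}
The proofs of statements a) and b) use only these properties.

\subsection{A separately convex functional}

Fix $P$ and $h$. For $A\subseteq\iv1n$ and a measure $\nu$ with bounded $P$-density, put
\[
V_A(\nu)=\inf_c\int\big(h(x)-c(x_A)\big)^2\nu(\dd x),
\]
where $c$ runs through the bounded measurable functions (the constants if $A=\emptyset$). The infimum is attained at the conditional expectation of $h$ under $\nu$. It can be restricted to a countable family that is dense in $L^2(P_A)$, which ensures measurability of the expressions below.

Define
\[
w(g)=\frac1{2\cosh\alpha-g},\qquad g\in[e^{-\alpha},e^\alpha].
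\]
We use three properties of this function. First, $0<w(g)\le g$, because $g+1/g\le2\cosh\alpha$. Second, $1/w$ is affine. Third, $w(1)=1-\eta_\alpha$. For measurable $g_1,\ldots,g_n\colon\Xc\to[e^{-\alpha},e^\alpha]$, set
\[
\Phi(g_1,\ldots,g_n)=\sum_{A\subseteq\iv1n}V_A\Big(\prod_{j\in A}\big(g_j-w(g_j)\big)\prod_{j\notin A}w(g_j)\cdot P\Big),
\]
where $g_j$ is evaluated at $x_j$. Informally, $\Phi$ is the unnormalized prediction error if the protocol is stopped at likelihood ratios $g_j$ and holder $j$ then discloses $X_j$ with probability $1-w(g_j)/g_j$. This probability equals $\eta_\alpha$ at the start and vanishes at the two ends of the interval.

\begin{lemma}\label{l:convex}
Fix $g_1,\ldots,g_n$ and $i$. There is a bounded measurable function $\zeta$ on $\Xc^n$ such that, for all measurable $g\colon\Xc\to[e^{-\alpha},e^\alpha]$,
\[
\Phi(g_1,\ldots,g_{i-1},g,g_{i+1},\ldots,g_n)\ge\Phi(g_1,\ldots,g_n)+\int(g-g_i)(x_i)\,\zeta(x)\,P(\dd x).
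\]
\end{lemma}

\begin{proof}
Group the terms of $\Phi$ in pairs $A$ and $A\cup\{i\}$ with $i\notin A$. It suffices to treat one pair. Put
\[
\nu=\prod_{j\in A}\big(g_j-w(g_j)\big)\prod_{j\notin A\cup\{i\}}w(g_j)\cdot P,
\]
which does not depend on $g$. Let $m$ be a bounded version of the projection of $h$, in $L^2(\nu)$, on the functions of $x_{A\cup\{i\}}$. The residual $h-m$ stays orthogonal to these functions when $\nu$ is multiplied by a bounded function of $x_i$. Hence
\begin{align*}
V_{A\cup\{i\}}\big((g-w(g))\nu\big)&=\int(h-m)^2(g-w(g))\,\dd\nu,\\
V_A\big(w(g)\nu\big)&=\int(h-m)^2w(g)\,\dd\nu+\inf_c\int(m-c(x_A))^2w(g)\,\dd\nu.
\end{align*}
The pair therefore contributes
\begin{equation}\label{eq:pair}
\int(h-m)^2g\,\dd\nu+\inf_c\int(m-c(x_A))^2w(g)\,\dd\nu.
\end{equation}

The first term is linear in $g$. Let $c_*$ be a bounded minimizer in the second term for $g=g_i$, and put $u=(m-c_*)w(g_i)$. The normal equations say that $\int u\,c(x_A)\,\dd\nu=0$ for every bounded $c$. Using $y^2w\ge2yu-u^2/w$ with $y=m-c$, we obtain, for all $c$ and $g$,
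\[
\int(m-c)^2w(g)\,\dd\nu\ge\int\big[2mu-u^2(2\cosh\alpha-g)\big]\dd\nu.
\]
Equality holds for $g=g_i$ and $c=c_*$, and the right-hand side does not depend on $c$. So \eqref{eq:pair} exceeds its value at $g_i$ by at least $\int(g-g_i)\big((h-m)^2+u^2\big)\dd\nu$. Summation over $A$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Proof of statement a)}
Put $\Phi_r=\Phi(g_{1,r},\ldots,g_{n,r})$. By (F1) and Fubini's theorem, the following holds for $M$-almost every $z_{1:r-1}$. For all $i$ and $P_{\{i\}}$-almost all $y$,
\[
\int g_{i,r}(y)\,Q_r(\dd z_r\mid x_0,z_{1:r-1})=g_{i,r-1}(y).
\]
Fix such a history. It determines $i=i_r$, and by (F2) only the $i$-th argument of $\Phi$ changes in round $r$. Apply Lemma~\ref{l:convex} at $(g_{j,r-1})_j$ with $g=g_{i,r}$, and integrate over $z_r$. The linear term vanishes, so $(\Phi_r)$ is an $M$-submartingale. In particular, $\Phi_0\le\Eb_M\Phi_T$.

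Since $w(1)=1-\eta_\alpha$, the initial value is
\[
\Phi_0=\sum_A\eta_\alpha^{|A|}(1-\eta_\alpha)^{n-|A|}V_A(P)=\Eb\Var(h(X)\mid S,X_S).
\]
To bound the final value, let $\widehat h(Z)=\Eb[h(X)\mid Z]$ and use the constant $c=\widehat h(Z)$ in every infimum. The weights in the definition of $\Phi$ add up to $\prod_jg_j$, so
\[
\Phi_T\le\int\big(h(x)-\widehat h(Z)\big)^2\prod_{j=1}^ng_{j,T}(x_j)\,P(\dd x).
\]
By (F3), the $M$-expectation of the right-hand side is $\Eb\Var(h(X)\mid Z)$.

\subsubsection*{Proof of statement b)}
For $t\in(0,1)$, put
\[
\Delta_t(P,P')=\int\frac{(p-p')^2}{tp+(1-t)p'}.
\]
Let $X$ have the law $tP+(1-t)P'$, and let $h=(p-p')/(tp+(1-t)p')$, which is bounded. If $W$ is the output of any Markov kernel applied to $X$, then $\Eb[h(X)\mid W]$ is the density of $P^W-P'^W$ with respect to $tP^W+(1-t)P'^W$. Thus
\[
\Delta_t(P^W,P'^W)=\Eb h^2(X)-\Eb\Var(h(X)\mid W).
\]
Taking $W=Z$ and $W=(S,X_S)$, statement a) gives $\Delta_t(P^Z,P'^Z)\le\Eb\Delta_t(P_S,P_S')$. The claim now follows from
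\[
\KL=\int_0^1(1-t)\Delta_t\,\dd t,\qquad H^2=\frac2\pi\int_0^1\sqrt{t(1-t)}\,\Delta_t\,\dd t,\qquad\chi^2=\lim_{t\downarrow0}(1-t)\Delta_t.
\]
The first identity is Taylor's formula for $x\log x$. The second one follows from the elementary integral $\frac2\pi\int_0^1\frac{\sqrt{t(1-t)}}{tp+(1-t)p'}\dd t=(\sqrt p+\sqrt{p'})^{-2}$. The limit in the third one is monotone.

\subsubsection*{Proof of statement c)}
Put $\kappa=1/\cosh(\alpha/2)$ and $\eta=1-\kappa^2=\tanh^2(\alpha/2)$. We need the following form of the contraction bound of \cite{AZ24}. If $Z_1$ is the output of an $\alpha$-private kernel whose input $U$ has any law $\mu$, and $m$ is bounded, then
\begin{equation}\label{eq:one}
\Eb\Var(m(U)\mid Z_1)\ge\kappa^2\Var(m(U)).
\end{equation}
For completeness we give a proof. Assume $\int m\,\dd\mu=0$, and let $g$ be the $\mu$-density of $U$ given $Z_1$. By privacy, almost surely there is $b>0$ such that $g\in[be^{-\alpha/2},be^{\alpha/2}]$ holds $\mu$-almost everywhere. Then $g+b^2/g\le2b/\kappa$. For every constant $c$,
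\[
\int(m-c)^2g\,\dd\mu\ge\int\Big[2\kappa b\,m(m-c)-\frac{\kappa^2b^2m^2}g\Big]\dd\mu=\int m^2\Big[2\kappa b-\frac{\kappa^2b^2}g\Big]\dd\mu\ge\kappa^2\int m^2g\,\dd\mu.
\]
Minimizing over $c$ and averaging over $Z_1$ yields \eqref{eq:one}.

We prove $\Eb\Var(Y\mid Z)\ge\Eb\Var(Y\mid S,X_S)$ by induction on the number of holders, for every bounded $Y$ that is conditionally independent of $Z$ given their data. There is nothing to prove if there are no holders. Let $i$ be the first speaker. Given $Z_1$, the remaining rounds form a sequentially interactive protocol for the other holders. With $S'=S\setminus\{i\}$, the induction hypothesis gives
\[
\Eb\Var(Y\mid Z)\ge\Eb\Var(Y\mid Z_1,S',X_{S'}).
\]
Fix a value $A$ of $S'$ and put $m=\Eb[Y\mid X_{A\cup\{i\}}]=\Eb[Y\mid X_{A\cup\{i\}},Z_1]$. By \eqref{eq:one}, applied conditionally on $X_A$,
\begin{align*}
\Eb\Var(Y\mid Z_1,X_A)&=\Eb(Y-m)^2+\Eb\Var(m\mid Z_1,X_A)\\
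&\ge\Eb(Y-m)^2+(1-\eta)\Eb\Var(m\mid X_A)\\
&=\eta\,\Eb\Var(Y\mid X_{A\cup\{i\}})+(1-\eta)\,\Eb\Var(Y\mid X_A).
\end{align*}
Averaging over $A$ completes the induction. The passage from \eqref{eq:mmse} to \eqref{eq:dpi} is unchanged. \qed

\subsection{Proof of Corollary~\ref{cor:tv}}

Put $\widetilde g_{i,r}(y)=2g_{i,r}(y)-\int g_{i,r}\,\dd\mu$. These are $M$-martingales that start at $1$ and satisfy (F2). For $\alpha\le1/8$ they take values in
\[
[2e^{-\alpha}-e^\alpha,\,2e^\alpha-e^{-\alpha}]\subseteq[e^{-4\alpha},e^{4\alpha}].
\]
Only one factor of $\prod_i\widetilde g_{i,r}(x_i)$ changes in each round, so this product is a martingale too. Hence (F3) defines a Markov kernel $\widetilde K$, and (F1)--(F3) hold for it with $4\alpha$ in place of $\alpha$. Since $\frac12\widetilde g_{i,T}(y)+\frac12\int\widetilde g_{i,T}\,\dd\mu=g_{i,T}(y)$, the kernel $\widetilde K$ maps $\widetilde P$ to $P^Z$ and $\widetilde P'$ to $P'^Z$. Apply \eqref{eq:dpi} to $\widetilde K$. \qed

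\section{Proofs of Section~\ref{s:stationary}}

Throughout, $\eta=\eta_\alpha\le\alpha^2$ and $S$ is an $\eta$-subsample.

\subsection{Proof of Proposition~\ref{prop:mixing}}

Fix $S$, and call any $k$ consecutive elements of $S$ a window. In each window, mark a largest one of its $k-1$ gaps. Cutting $S$ at all marked gaps leaves pieces $A_1,\ldots,A_v$. No piece contains a window, so every piece has at most $k-1$ elements. Consequently $\bigotimes_uP_{A_u}=\bigotimes_uP'_{A_u}$.

Separating the pieces one after the other, from left to right, shows that $\TV(P_S,\bigotimes_uP_{A_u})$ is at most the sum of $\beta_P(\text{gap})$ over the marked gaps. The same holds for $P'$. Therefore
\[
\TV(P_S,P'_S)\le\sum_{\text{windows}}\beta(\text{largest gap of the window}).
\]
A given $k$-tuple with largest gap $\ell$ is a window with probability at most $\eta^k(1-\eta)^{\ell-1}$. There are at most $n(k-1)\ell^{k-2}$ such tuples in $\iv1n$. The claim follows from \eqref{eq:dpi} and $H^2\le2\TV$. \qed

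\subsection{Proof of Theorem~\ref{thm:mixing}}

\subsubsection*{Lower bounds in a) and b)}
A test with total error at most $1/3$ requires $H^2(P^Z,P'^Z)\ge4/9$. For $k=1$, \eqref{eq:dpi} gives $H^2\le2\Pb(S\ne\emptyset)\le2n\alpha^2$. For $k\ge2$, Proposition~\ref{prop:mixing} gives $H^2\lesssim n\alpha^{2k}$ in case a). In case b), we have $k-2-a>-1$ and hence
\[
\sum_{\ell\ge1}\ell^{k-2-a}(1-\eta)^{\ell-1}\lesssim\eta^{-(k-1-a)}.
\]
This gives $H^2\lesssim n\eta^{a+1}\le n\alpha^{2(a+1)}$.

\subsubsection*{Upper bound in a)}
There are $1\le t_1<\cdots<t_k\le d$ and measurable sets $B_1,\ldots,B_k$ such that the event $\bigcap_j\{X_{t_j}\in B_j\}$ has different probabilities under $P$ and $P'$. Let $n=md$. For $0\le v<m$, holder $vd+t_j$ publishes $Z_{vd+t_j}=\RR_\alpha(\mathbf 1_{B_j}(X_{vd+t_j}))$. Put $W_v=\tau^{-k}\prod_jZ_{vd+t_j}$.

Given the data, the $W_v$ are independent with variances at most $\tau^{-2k}$. Their conditional means are the indicators of the shifted events. The average of the $W_v$ is therefore unbiased for the probability of the event, with variance at most $\tau^{-2k}/m+\delta_m$. Here $\delta_m$ is the variance of the average of the indicators. It does not depend on $\alpha$. It tends to zero because $\beta$ is non-increasing and the summability condition forces $\beta(\ell)\to0$. By Chebyshev's inequality, $m=\lceil C\tau^{-2k}\rceil$ suffices.

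\subsubsection*{Proof of statement c)}
Let $P'$ be the law of i.i.d.\ uniform signs. Under $P$, the series will contain rare long words from a small code.

\smallskip
\noindent\underline{Construction.} The admissible lengths are $1$, $k$, and the powers of two larger than $k$. For each admissible $\Lambda$ we define a random word in $\{\pm1\}^\Lambda$. For $\Lambda=1$ it is a uniform sign. For $\Lambda=k$ it is uniform among the words whose letters have product $1$. For the other lengths we use the classical polynomial construction (cf.\ \cite{Jof74}). Take a uniformly distributed polynomial $p$ of degree at most $k-2$ over the field $\mathbb F_\Lambda$ and a fixed non-zero $\mathbb F_2$-linear form $e$, and let the word be $((-1)^{e(p(y))})_{y\in\mathbb F_\Lambda}$. There are at most $\Lambda^{k-1}$ such words. In all cases the word is uniform on a subgroup of $\{\pm1\}^\Lambda$, and any set of at most $k-1$ of its letters consists of independent uniform signs.

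Let $(\Lambda_u)_{u\in\Z}$ be i.i.d.\ with $\Pb(\Lambda_u=\Lambda)=c_0\Lambda^{-a-1}$ for admissible $\Lambda$. Each site $u$ writes an independent word of length $\Lambda_u$ on $I_u=\iv{u}{u+\Lambda_u-1}$. Every $t$ lies in $I_t$, and in only finitely many intervals because $\Eb\Lambda_0<\infty$. Let $X_t$ be the letter written at $t$ by the longest of these intervals, with ties resolved in favour of the leftmost one. This defines a stationary law $P$.

\smallskip
\noindent\underline{Order.} Given the lengths, any $k-1$ of the $X_t$ are independent uniform signs, and the conditional mean of $X_1\cdots X_k$ is $0$ or $1$. It equals $1$ if $\Lambda_1=k$, $\Lambda_2=\cdots=\Lambda_k=1$ and $\Lambda_u\le1-u$ for all $u\le0$. This event has positive probability, again because $\Eb\Lambda_0<\infty$. Hence $k(P,P')=k$.

\smallskip
\noindent\underline{Mixing.} Resample the lengths and words of all sites $u\le0$. The resulting process has law $P$ and is independent of $(X_t)_{t\le0}$. It agrees with $X$ at all $t\ge\ell$ unless an old or a new interval $I_u$ with $u\le0$ reaches $\ell$. Thus
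\[
\beta_P(\ell)\le2\sum_{j\ge\ell}\Pb(\Lambda_0>j)\lesssim\ell^{-a}.
\]

\noindent\underline{Test.} Let $\Lambda$ be the smallest power of two that exceeds $k$ and $C_1\tau^{-2}\log(e/\tau)$, and put $n=\Lambda+\lceil C_2\Lambda^{a+1}\rceil$. The holders publish $Z_t=\RR_\alpha(X_t)$. We decide for $P$ if some block of $\Lambda$ consecutive messages has inner product at least $\tau\Lambda/2$ with one of the words of length $\Lambda$.

Under $P'$, Hoeffding's inequality bounds the error by $n\Lambda^{k-1}e^{-\tau^2\Lambda/8}$. Under $P$, some $u\in\iv1{n-\Lambda}$ has $\Lambda_u=\Lambda$, except with probability $e^{-c_0C_2}$. The expected number of such $u$ for which $I_u$ meets another interval of length at least $\Lambda$ is at most
\[
nc_0\Lambda^{-a-1}\sum_{\Lambda'\ge\Lambda}2\Lambda'\,\Pb(\Lambda_0=\Lambda')\lesssim C_2\Lambda^{-a}.
\]
Outside these exceptional events, the snippet contains a complete word of length $\Lambda$. Given the data, the test then errs with probability at most $e^{-\tau^2\Lambda/8}$. Choosing first $C_2\ge 1$ and then $C_1$ large makes the sum of all these terms smaller than $1/3$, uniformly in $\alpha\le1$. \qed

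\subsection{Proof of Theorem~\ref{thm:hmm}}

By \eqref{eq:doeblin}, $\pi R=\pi$. Let $\overline P$ be the law of $(F(U_t))_t$ when $U$ is the stationary chain with kernel $R$ and marginal law $\pi$, and define $\overline P'$ likewise. The law $P$ can be generated as follows. Cut each edge $(t,t+1)$ independently with probability $\varepsilon$, and run independent copies of $\overline P$ on the resulting segments. The same description, with the same law of the cuts, applies to $P'$.

For a finite set $A$, it follows that $P_A$ is a mixture of $\overline P_A$ and of products of lower-dimensional marginals of $\overline P$. The weights depend only on $A$ and $\varepsilon$, and the weight of $\overline P_A$ is positive. Induction on $|A|$ now shows that $\overline P_A=\overline P'_A$ whenever $|A|<k$.

Put $d=\KL(\pi\otimes R,\pi'\otimes R')$, which we may assume to be finite. By the chain rule and data processing, $\KL(\overline P_I,\overline P'_I)\le|I|d$ for every interval $I$. Let $I$ run through the segments of $\iv1n$. By joint convexity of the divergence,
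\[
\Eb\KL(P_S,P'_S)\le\Eb\sum_I\KL(\overline P_{S\cap I},\overline P'_{S\cap I})\le d\,\Eb\sum_I|I|\,\mathbf 1_{\{|S\cap I|\ge k\}}\le d\,\eta^k\,\Eb\sum_I|I|\binom{|I|}k.
\]
The sum $\sum_I\binom{|I|}j$ counts the $j$-subsets of $\iv1n$ that are not separated by a cut. Its expectation is at most $n(\sum_{\ell\ge1}(1-\varepsilon)^\ell)^{j-1}\le n\varepsilon^{1-j}$. Since $|I|\binom{|I|}k=k\binom{|I|}k+(k+1)\binom{|I|}{k+1}$, the last expectation in the display is at most $(2k+1)n\varepsilon^{-k}$. Now apply \eqref{eq:dpi}. \qed

\section{Proofs of Section~\ref{s:gauss}}

Put $N=n\alpha^4$ and $J=\lceil N^{2/(4s+1)}\rceil$. Then $N\le J^{2s+1/2}\lesssim N$, and we have to show that $r_{n,\alpha}(f_0)\asymp J^{-s}$.

\subsection{Proof of Theorem~\ref{thm:gof} (Lower bound)}

We apply Ingster's method \cite{IS03} to the subsample. Let $f_0\ge\lambda/(2\pi)>0$, and let $\delta=c_1J^{-s-1/2}$ for a small constant $c_1$. For $\theta\in\{\pm1\}^J$, put
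\[
p_\theta(\omega)=2\delta\sum_{j=1}^J\theta_j\cos(j\omega),\qquad f_\theta=f_0+\frac\lambda{2\pi}p_\theta.
\]

\noindent\underline{The prior.} The function $p_\theta^2$ is a trigonometric polynomial of degree $2J$. By the Cauchy--Schwarz inequality, $\|p_\theta\|_\infty^4\le\frac{4J+1}{2\pi}\int p_\theta^4$. For uniformly distributed $\theta$ we have $\Eb p_\theta^4(\omega)\le48\delta^4J^2$, and so $\Eb\|p_\theta\|_\infty^4\le240\,\delta^4J^3$. Hence, for a numerical constant $C_0$, the set
\[
G=\{\theta:\|p_\theta\|_\infty\le\epsilon_0\},\qquad\epsilon_0=C_0\delta J^{3/4}\le C_0c_1J^{-1/4},
\]
has probability at least $e^{-1/8}$.

Take $c_1$ so small that $\epsilon_0\le1/2$ and $\sqrt2\lambda c_1\le L-\|f_0\|_s$. For $\theta\in G$, we then have $f_\theta\in\Fc(s,L)$ and $\|f_\theta-f_0\|=\lambda c_1\pi^{-1/2}J^{-s}$. Let $P$ be the uniform mixture of the laws $P_{f_\theta}$ with $\theta\in G$.

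\smallskip
\noindent\underline{The subsampled experiment.} Under $P_{f_\theta}$, the series has the law of $\sqrt\lambda\,Y+Y'$, where $Y$ and $Y'$ are independent Gaussian series with spectral densities $(1+p_\theta)/(2\pi)$ and $f_0-\lambda/(2\pi)$. The same holds under $P_{f_0}$ with $p_\theta$ replaced by $0$.

Fix $S$. The covariance matrix of $Y_S$ is $\mathrm{Id}+A_\theta$, where $\|A_\theta\|_\op\le\epsilon_0$ for $\theta\in G$. With $N_j=|\{t:t,t+j\in S\}|$,
\[
\tr(A_\theta A_{\theta'})=2\delta^2\sum_{j=1}^J\theta_j\theta_j'N_j,\qquad\|A_\theta\|_\HS^2=2\delta^2\sum_{j=1}^JN_j.
\]
Put $B=A_\theta A_{\theta'}$ for $\theta,\theta'\in G$. Under $\Nc(0,\mathrm{Id})$, the product of the likelihood ratios of $\Nc(0,\mathrm{Id}+A_\theta)$ and $\Nc(0,\mathrm{Id}+A_{\theta'})$ has expectation $\det(\mathrm{Id}-B)^{-1/2}$. Since $|\tr B^l|\le\|B\|_\HS^2\,4^{2-l}$ for $l\ge2$,
\[
-\tfrac12\log\det(\mathrm{Id}-B)\le\tfrac12\tr B+\|B\|_\HS^2\le\delta^2\sum_j\theta_j\theta'_jN_j+2\epsilon_0^2\delta^2\sum_jN_j.
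\]
Exponentiate and average over $G\times G$. Extending the average to all pairs of sign vectors costs a factor of at most $e^{1/4}$. By data processing, $\KL\le\log(1+\chi^2)$ and $\cosh x\le e^{x^2/2}$, we get
\[
\KL(P_S,(P_{f_0})_S)\le\frac14+\frac{\delta^4}2\sum_jN_j^2+2\epsilon_0^2\delta^2\sum_jN_j.
\]

\noindent\underline{Conclusion.} Let $S$ be an $\eta_\alpha$-subsample. Then $\Eb N_j\le N$. Each indicator in $N_j$ is independent of all but at most two others, so $\Eb N_j^2\le N^2+3N\le4N^2$ for $N\ge1$. Since $N\delta^2\le c_1^2J^{-1/2}$, Theorem~\ref{thm:main} yields
\[
\KL(P^Z,P_{f_0}^Z)\le\frac14+2(1+C_0^2)c_1^4\le\frac12
\]
for small $c_1$. Thus $\TV(P^Z,P_{f_0}^Z)\le1/2$, and every test has total error at least $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:gof} (Upper bound)}

Holder $t$ publishes the conditionally independent signs
\[
Y_t=\RR_{\alpha/2}(\sin X_t),\qquad\widetilde Y_t=\RR_{\alpha/2}(\cos X_t).
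\]
This protocol is non-interactive and $\alpha$-private. In this subsection $\tau=\tanh(\alpha/4)$, and all bounds are uniform over $f\in\Fc(s,L)$. Since $s>1/2$, the sums $\sum_j|\gamma_j|$ and $\sum_j|j|\gamma_j^2$ are bounded on this class.

\begin{lemma}\label{l:cum}
For $2\le r\le8$ we have $\sum_{t_2,\ldots,t_r\in\Z}|\cum(Y_{t_1},\ldots,Y_{t_r})|\le C$. The same holds for $\widetilde Y$.
\end{lemma}

\begin{proof}
By the law of total cumulance \cite{Bri69}, the cumulant is a sum, over the partitions of $\iv1r$, of joint cumulants of the conditional cumulants of the blocks given $X$. The conditional cumulant of a block vanishes unless all its time indices equal some $t$. In that case it is a trigonometric polynomial in $X_t$ of degree at most $8$ with bounded coefficients. By multilinearity, it suffices to prove the bound for the variables $e^{\ii a_uX_{t_u}}$ with $|a_u|\le8$.

Their joint moments are $\prod_ue^{-a_u^2\gamma_0/2}\prod_{u<v}(1+b_{uv})$, where $b_{uv}=\exp(-a_ua_v\gamma_{t_u-t_v})-1$. Expand the second product as a sum over graphs and group the terms by connected components. This shows that
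\[
\cum\big(e^{\ii a_1X_{t_1}},\ldots,e^{\ii a_rX_{t_r}}\big)=\prod_ue^{-a_u^2\gamma_0/2}\sum_{\mathcal G}\ \prod_{uv\in\mathcal G}b_{uv},
\]
where $\mathcal G$ runs through the connected graphs on $\iv1r$. We have $|b_{uv}|\le C|\gamma_{t_u-t_v}|\le C$. Keep the factors of a spanning tree of $\mathcal G$, and sum over $t_2,\ldots,t_r$ starting from the leaves.
\end{proof}

\noindent\underline{Transformed parameters.} Put $\psi_0=e^{-\gamma_0/2}$ and $\psi_j=e^{-\gamma_0}\sinh\gamma_j$ for $j\ge1$. Then
\[
\Eb\widetilde Y_t=\tau\psi_0,\qquad\Eb Y_t=0,\qquad\Eb Y_tY_{t+j}=\tau^2\psi_j\quad(j\ge1).
\]
A superscript $0$ will refer to $f_0$. Since $0\le\gamma_0\le L$, we have $|\gamma_0-\gamma_0^0|\le C|\psi_0-\psi_0^0|$. For $j\ge1$,
\[
|\gamma_j-\gamma_j^0|\le|\sinh\gamma_j-\sinh\gamma_j^0|\le C|\psi_j-\psi_j^0|+C|\gamma_j^0|\,|\psi_0-\psi_0^0|.
\]
By Parseval's identity and the Sobolev condition,
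\begin{equation}\label{eq:bias}
\|f-f_0\|^2\le C\sum_{j=0}^J(\psi_j-\psi_j^0)^2+CJ^{-2s}.
\end{equation}

\noindent\underline{Test statistics.} The estimator $\widehat\psi_0=(n\tau)^{-1}\sum_{t=1}^n\widetilde Y_t$ is unbiased for $\psi_0$. By Lemma~\ref{l:cum}, its variance is at most $C/(n\tau^2)$. Let $m=\lfloor n/3\rfloor$. If $N_0$ is large, then $J\le m$. For $j\in\iv1J$, put
\[
U_j=\frac1{\sqrt m}\sum_{t=1}^m(Y_tY_{t+j}-\tau^2\psi_j^0),\qquad U_j'=\frac1{\sqrt m}\sum_{t=m+1}^{2m}(Y_tY_{t+j}-\tau^2\psi_j^0).
\]
Both have mean $\mu_j=\sqrt m\,\tau^2(\psi_j-\psi_j^0)$. We claim that
\begin{equation}\label{eq:var}
\Eb\big(\langle U,U'\rangle-|\mu|^2\big)^2\le C(J+|\mu|^2).
\end{equation}
With $\xi=U-\mu$ and $\xi'=U'-\mu$, the difference in \eqref{eq:var} equals $\langle\mu,\xi+\xi'\rangle+\langle\xi,\xi'\rangle$.

Writing $c_h=\Cov(Y_0,Y_h)$, we have
\begin{equation}\label{eq:cov}
\Cov(Y_tY_{t+j},Y_uY_{u+l})=c_{u-t}c_{u+l-t-j}+c_{u+l-t}c_{u-t-j}+\cum(Y_t,Y_{t+j},Y_u,Y_{u+l}).
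\end{equation}
By Lemma~\ref{l:cum}, the sum of the absolute values over $u$ and $l$ is bounded. So the covariance matrix $\Gamma$ of $(\xi,\xi')$ has bounded absolute row sums, which gives $\|\Gamma\|_\op\le C$ and $\|\Gamma\|_\HS^2\le CJ$. In particular, $\Eb\langle\mu,\xi+\xi'\rangle^2\le C|\mu|^2$.

To bound $\Eb\langle\xi,\xi'\rangle$, use \eqref{eq:cov} with $l=j$ and $t\le m<u$. For fixed $t$, the last two terms have bounded absolute sums over $(u,j)$. The first term contributes at most $\frac Jm\sum_{h\ge1}hc_h^2\le C$, because $|c_h|\le C|\gamma_h|$ for $h\ne0$. Hence $|\Eb\langle\xi,\xi'\rangle|\le C$.

Finally,
\[
\Var\langle\xi,\xi'\rangle\le2\|\Gamma\|_\HS^2+\sum_{j,l=1}^J|\cum(\xi_j,\xi_j',\xi_l,\xi_l')|.
\]
The joint cumulant of four products $Y_{t_v}Y_{t_v+j_v}$ is the sum, over the indecomposable partitions of the corresponding $4\times2$ table, of the products of the cumulants of the blocks \cite[Theorem~2.3.2]{Bri81}. By indecomposability, the blocks can be ordered so that each meets the first row or a row met by an earlier block. Fix $t_1$ and the lags. Go through the blocks in reverse order, and sum over the $t_v$ of the rows that a block is the first to meet. By Lemma~\ref{l:cum}, each step contributes a bounded factor. Hence $|\cum(\xi_j,\xi_j',\xi_l,\xi_l')|\le C/m$, and $\Var\langle\xi,\xi'\rangle\le C(J+J^2/m)\le CJ$. This proves \eqref{eq:var}.

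\smallskip
\noindent\underline{Conclusion.} We reject $f_0$ if
\[
n\tau^2(\widehat\psi_0-\psi_0^0)^2>A_1\qquad\text{or}\qquad\langle U,U'\rangle>A_1\sqrt J.
\]
By Chebyshev's inequality, the error under $f_0$ is at most $1/6$ for a large constant $A_1$. Now let $\|f-f_0\|\ge A_2J^{-s}$. We have $n\tau^2\ge m\tau^4\asymp N$ and $NJ^{-2s}\asymp\sqrt J$. For large $A_2$, \eqref{eq:bias} therefore implies
\[
n\tau^2(\psi_0-\psi_0^0)^2\ge cA_2^2\qquad\text{or}\qquad|\mu|^2\ge cA_2^2\sqrt J.
\]
In the first case we use the variance bound for $\widehat\psi_0$, and in the second case \eqref{eq:var}. Chebyshev's inequality then shows that $f_0$ is accepted with probability at most $1/6$, once $A_2$ is large in terms of $A_1$. \qed

\end{document}
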